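# Passes and Memory for Sparse Reduced-Rank Regression: A Threshold at Three Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Screening algorithms fit sparse models to data that do not fit in memory, and aim to read the data only a few times. Qian et al. (2020) extended this strategy to sparse reduced-rank regression, where the target is a fixed point of alternating minimization. We determine how far any such method can be improved in the worst case, when the columns of the $n\times p$ model matrix are read sequentially. For rank one, three responses and $\log^4p\lesssim n\le p$, we construct matrices with $O(\log^2p)$-bit entries on which every randomized algorithm that finds a nonzero fixed point, in $k$ passes with $S$ bits of memory, has $kS=\Omega(np/\log^3p)$. Up to logarithmic factors, this is the cost of loading the whole matrix. The bound covers saddle points and allows a tolerance of $2^{-\Theta(\log^2p)}$. Three responses are necessary: with two, a bisection method reaches tolerance $\epsilon$ with passes and memory polynomial in $n$, $\log p$, $\log(1/\epsilon)$ and the length of the entries.

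## 1 Introduction

When a data set is too large for memory, the cost of fitting a model is often governed by the number of times it must be read from disk. Sparsity offers a way to keep this number small. One selects a few promising variables, solves the problem on them, and spends one pass checking that no other variable is needed.

Qian et al. (2020) developed such a procedure for sparse reduced-rank regression (SRRR), in order to predict several phenotypes jointly in the UK Biobank. The problem is not convex, so they ask only for a fixed point of alternating minimization on the full data. A fixed point always exists and can be verified in one pass. They compare three screening rules experimentally and prove convergence results for the iteration, but do not give a small bound on the number of passes.

In this paper, we ask whether a better screening rule, or a different algorithm altogether, could guarantee few passes with little memory. For rank one, the answer depends on the number of responses.

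**Two responses** Such a guarantee is possible when $n$ is small relative to $p$. An approximate fixed point can be found by solving logarithmically many lasso problems, each in $O(n\log p)$ expected passes.

**Three responses** In the worst case, the product of passes and memory must be nearly the size of the data. The contrast is largest when $n$ is polylogarithmic in $p$. There, with polylogarithmic memory and precision, the third response raises the number of passes from $\mathrm{polylog}(p)$ to at least $p/\mathrm{polylog}(p)$.

### 1.1 Fixed Points of Alternating Minimization

Given $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)\in\mathbb R^{n\times p}$, $\mathbf Y\in\mathbb R^{n\times q}$, a rank $r$ and $\lambda>0$, SRRR (Chen, Huang, 2012) is the problem

$$
\underset{\mathbf U\in\mathbb R^{p\times r},\ \mathbf V^\top\mathbf V=\mathbf I_r}{\text{minimize}}\quad\frac12\|\mathbf Y-\mathbf{XUV}^\top\|_F^2+\lambda\sum_{j=1}^p\|\mathbf U_{j\cdot}\|_2 .
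$$

A *fixed point* is a pair in which each factor is optimal given the other. For $r=1$, the U-step is a lasso with response $\mathbf{Yv}$, and the V-step normalizes $\mathbf Y^\top\mathbf{Xu}$. We allow a tolerance in the Karush–Kuhn–Tucker (KKT) condition of the lasso.

**Definition 1.** For $r=1$, a pair $(\mathbf u,\mathbf v)$ is an *$\epsilon$-solution* if $\mathbf Y^\top\mathbf{Xu}\ne0$, $\mathbf v=\mathbf Y^\top\mathbf{Xu}/\|\mathbf Y^\top\mathbf{Xu}\|$, and the residual $\theta=\mathbf{Yv}-\mathbf{Xu}$ satisfies

$$
|\mathbf x_j^\top\theta|\le\lambda+\epsilon\ \text{ for all } j,\qquad \operatorname{sign}(u_j)\,\mathbf x_j^\top\theta\ge\lambda-\epsilon\ \text{ if } u_j\ne0. \tag{1}
$$

The $0$-solutions are the fixed points with $\mathbf u\neq0$. These are the nonzero outputs that Qian et al. (2020, Section 3.2.2) regard as exact, and they need not be local minima. One exists whenever $\lambda<\lambda_{\max}=\max_j\|\mathbf Y^\top\mathbf x_j\|$, because the global minimizer is then nonzero.

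### 1.2 Computation with Limited Memory

An algorithm knows $\mathbf Y$, $\lambda$, $r$ and the dimensions. In each of $k$ passes it reads $\mathbf x_1,\dots,\mathbf x_p$ in this order, and it retains at most $S$ bits between columns. It may use randomness and unlimited computation. The model thus allows any screening rule, initialization or path of warm starts, as well as sketches of the data. Logarithms are to base two, and unmarked norms are Euclidean or spectral.

## 2 Passes and Memory for Sparse Reduced-Rank Regression

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $s,n,p$ be integers with $2\le s\le\log p$ and $C_0s^2\log^2p\le n\le p$. Let $q=3$, $r=1$, $\lambda=1/2$, and let $\mathbf Y$ consist of the first three columns of $\mathbf I_n$. There is a family of $n\times p$ matrices, with $\lambda<\lambda_{\max}$ and with entries in $[-2,2]$ having at most $C_0s\log p$ binary digits, such that the following holds for $0\le\epsilon\le p^{-C_0s}$. Any algorithm that returns an $\epsilon$-solution with probability at least $2/3$ on every member of the family satisfies*

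$$
kS\ \ge\ c_0\,\frac{n\,p^{1-1/s}}{s^2\log p}. \tag{2}
$$

*On each member, all $\epsilon$-solutions agree on whether $|v_2|>|v_3|$, and (2) holds even for reporting this single bit.*

Taking $s=\lfloor\log p\rfloor$ gives $kS=\Omega(np/\log^3p)$. Storing $\mathbf X$ takes one pass and $O(np\log^2p)$ bits, so the bound is tight up to a factor $O(\log^5p)$. A method with memory equivalent to $M$ columns needs $\Omega(p/(M\log^5p))$ passes, whatever its screening rule.

Taking $s=2$ and $n=\Theta(\log^2p)$ shows that polylogarithmic memory forces $\epsilon^{-\Omega(1)}$ passes at $\epsilon=p^{-2C_0}$. Qian et al. (2020) prove a global rate polynomial in $1/\epsilon$ (their Theorem 1) and, under further assumptions, a local rate logarithmic in $1/\epsilon$ (their Theorem 2). With this much memory, no algorithm has a global guarantee of the second kind for the number of passes.

The situation is different with two responses.

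**Theorem 2.** *Let $q=2$, $r=1$, $0<\lambda<\lambda_{\max}$ and $0<\epsilon<1$. Suppose that $\lambda$ and the entries of $\mathbf X,\mathbf Y$ have at most $\tau$ binary digits. A randomized algorithm finds an $\epsilon$-solution in $O\big(n\log p\,(\tau+\log(n/\epsilon))\big)$ expected passes, with memory polynomial in $n$, $\tau$, $\log p$ and $\log(1/\epsilon)$.*

The lower bound extends to higher ranks, for exact fixed points that improve on all models with fewer than $r$ variables.

**Corollary 1.** *Let $r\ge2$, $q\ge r+2$, and let $s,n,p$ be as in Theorem 1. With $n+r-1$ samples and $p+r-1$ variables, the worst-case bound (2) holds for finding a fixed point whose objective is smaller than that of every model with fewer than $r$ active variables. Such a fixed point exists on the instances used.*

We prove Theorem 2 in Section 3, Theorem 1 in Sections 4 and 5, and Corollary 1 in Appendix A.4.

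## 3 A Fast Algorithm for Two Responses

Let $\mathcal P=\{\theta:\|\mathbf X^\top\theta\|_\infty\le\lambda\}$, and let $\mathbf u(\mathbf v)$ solve the lasso with response $\mathbf{Yv}$. By lasso duality, its residual is the projection of $\mathbf{Yv}$ onto $\mathcal P$. The decrease in the objective relative to $\mathbf u=0$ is

$$
g(\mathbf v)=\tfrac12\operatorname{dist}(\mathbf{Yv},\mathcal P)^2,\qquad\text{with}\quad\nabla g(\mathbf v)=\mathbf Y^\top\mathbf X\mathbf u(\mathbf v).
$$

The function $g$ is even and convex, it vanishes at zero, and its gradient is $\|\mathbf Y\|^2$-Lipschitz.

Projection onto an intersection of $2p$ halfspaces in $\mathbb R^n$ is an LP-type problem with combinatorial and VC dimensions $O(n)$. For such problems, the streaming version of Clarkson's (1995) algorithm due to Assadi et al. (2019, Theorem 1 and Lemma 3.3) finds a basis, here at most $n$ constraints that determine the projection. It uses $O(n\log p)$ expected passes and stores $n^2\,\mathrm{polylog}(np)$ constraints. We can therefore evaluate $\mathbf u(\mathbf v)$, $g$ and $\nabla g$ at this cost.

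For $q=2$, write $\mathbf v(\phi)=(\cos\phi,\sin\phi)$ and $\psi(\phi)=g(\mathbf v(\phi))$. Algorithm 1 is a bisection on values and derivatives, of the kind used by Chewi et al. (2023).

> **Algorithm 1** Bisection for Two Responses
>
> 1. Find $j$ attaining $\lambda_{\max}$. Let $\phi_0$ be the angle of $\mathbf Y^\top\mathbf x_j$. Choose $\phi_1=\phi_0\pm\pi$ with $\psi'(\phi_0)(\phi_1-\phi_0)\ge0$.
> 2. Repeat the following, with $\chi=(\phi_0+\phi_1)/2$. If $\psi(\chi)\le\psi(\phi_0)$, set $\phi_1=\chi$. Otherwise choose $\phi\in\{\phi_0,\phi_1\}$ with $\psi'(\chi)(\phi-\chi)\ge0$, and set $(\phi_0,\phi_1)=(\chi,\phi)$.
> 3. Return $\mathbf u=\mathbf u(\mathbf v(\phi_0))$ and the result $\mathbf v$ of the V-step for $\mathbf u$.

*Proof of Theorem 2.* Using variable $j$ alone shows that initially $\psi(\phi_0)\ge g_0=(\lambda_{\max}-\lambda)^2/(2\|\mathbf x_j\|^2)$. Since $\lambda_{\max}^2-\lambda^2\ge2^{-4\tau}$, we have $g_0\ge(n2^\tau)^{-O(1)}$. Each repetition halves $|\phi_1-\phi_0|$ and preserves

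$$
\psi(\phi_0)\ge g_0,\qquad\psi(\phi_1)\le\psi(\phi_0),\qquad\psi'(\phi_0)(\phi_1-\phi_0)\ge0 .
$$

The last two conditions imply that $\psi'$ vanishes somewhere in the interval. Since $\psi'$ is $2\|\mathbf Y\|^2$-Lipschitz, $|\psi'(\phi_0)|\le2\|\mathbf Y\|^2|\phi_1-\phi_0|$.

At $\mathbf v(\phi_0)$, the tangential component of $\nabla g$ is $\psi'(\phi_0)$, and the radial component is at least $g_0$ by convexity. Hence $\|\mathbf v-\mathbf v(\phi_0)\|\le|\psi'(\phi_0)|/g_0$, and (1) holds with tolerance $\lambda_{\max}|\psi'(\phi_0)|/g_0$. This is at most $\epsilon$ after $O(\tau+\log(n/\epsilon))$ repetitions. Between evaluations, we store $O(n)$ columns and the two angles, as dyadic multiples of $\pi$ measured from the starting angle. ∎

## 4 Hard Instances with Three Responses

With three responses, $\mathbf v$ has two degrees of freedom. We use them to lay out a long staircase in the plane and force every fixed point to its end. Each corner of the staircase is split among several columns, so that sampling columns does not help an algorithm to skip ahead.

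### 4.1 Reduction to a Quadratic Program

When the columns are nearly parallel, SRRR behaves like a quadratic program over the probability simplex $\Delta\subset\mathbb R^p$ with two concave directions.

**Lemma 1.** *Let $\mathbf c\in\mathbb R^p$, $\mathbf A\in\mathbb R^{2\times p}$ and $\mathbf B\in\mathbb R^{(n-3)\times p}$ satisfy $\|(c_j,\mathbf A_j,\mathbf B_j)\|\le\Lambda$ for every column $j$, where $\Lambda\ge1$. For $0<\delta\le1/(10\Lambda)$, define*

$$
Q(\alpha)=\mathbf c^\top\alpha+\|\mathbf B\alpha\|^2-\|\mathbf A\alpha\|^2,\qquad\mathbf x_j=\big(1-\delta^2c_j/2,\ \delta\mathbf A_j,\ \delta\mathbf B_j\big).
$$

*Take $\mathbf Y$ and $\lambda$ as in Theorem 1, and $\epsilon\le\delta^4$. Then $\lambda<\lambda_{\max}$. For every $\epsilon$-solution there is $\alpha\in\Delta$ such that $(v_2,v_3)$ is a nonzero multiple of $\mathbf A\alpha$ and*

$$
Q(\alpha')+\|\mathbf A(\alpha'-\alpha)\|^2\ge Q(\alpha)-O(\delta^2\Lambda^4)\quad\text{for all }\alpha'\in\Delta, \tag{3}
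$$

*with an absolute implied constant.*

The proof is in Appendix A.1.

### 4.2 A Hidden Staircase

Let $N=2^\nu\ge8$ and $2L=N^{s+2}$. A *table* consists of arrays $T_1,\dots,T_s$, each with $N$ entries of $3\log(2L)$ bits. The *address* of an integer $\ell\ge0$ is the list $(a^1,\dots,a^s)$ of its $s$ lowest digits in base $N$. We read the bitwise sum

$$
F(\ell)=T_1(a^1)\oplus\dots\oplus T_s(a^s)
$$

as three integers $(\mathrm{lo}(\ell),\mathrm{mid}(\ell),\mathrm{hi}(\ell))$ in $[0,2L)$. Call $\ell$ *valid* if $\ell<N^{s+1}$ and $\mathrm{mid}(\ell)=\ell$.

We draw a random table as follows.

1. Choose independent uniform permutations $\pi_1,\dots,\pi_s$ of $\{0,\dots,N-1\}$ that fix $0$. For $0\le t<N$, let $\ell_t$ be the integer with $\lfloor\ell_t/N^s\rfloor=t$ and address $a_t=(\pi_1(t),\dots,\pi_s(t))$. Put $\ell_{-1}=0$.
2. Choose $J$ uniformly from $\{N-2,N-1\}$. Define records $R_t=(\ell_{t-1},\ell_t,\ell_{t+1})$ for $0\le t<J$, and $R_J=(\ell_{J-1},\ell_J,2L-1)$. If $J=N-2$, put $R_{N-1}=(0,0,0)$.
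3. Independently for each $t$, choose the $s$ entries $T_i(\pi_i(t))$ uniformly subject to having bitwise sum $R_t$. These entries form *group* $t$.

The outcome is *good* if the valid integers are exactly $\ell_0,\dots,\ell_J$. A table from a good outcome determines $J$.

**Lemma 2.** *A randomized decision tree that finds $J$ with probability at least $3/5$ on every good table must read more than $sN^{1-1/s}/20$ entries in the worst case.*

The proof is in Appendix A.2.

Fix a good table. Let $\Gamma$ be the set of pairs $w=(w_1,w_2)$ of nonnegative integers for which either

- $w_1$ is valid, $\lfloor w_1/N^s\rfloor$ is even and $\mathrm{lo}(w_1)\le w_2\le\mathrm{hi}(w_1)$; or
- $w_2$ is valid, $\lfloor w_2/N^s\rfloor$ is odd and $\mathrm{lo}(w_2)\le w_1\le\mathrm{hi}(w_2)$.

This is a lattice path that moves up and right through $(0,0),(0,\ell_1),(\ell_2,\ell_1),(\ell_2,\ell_3),\dots$, until one coordinate reaches $2L-1$. Its last segment is horizontal if and only if $J$ is odd.

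Each point $w$ of the grid $\mathcal G=\{0,\dots,L-1\}^2$ has a unique integer *offset* $o$ with $(w_1-o,w_2+o)\in\Gamma$. Define

$$
h(w)=\begin{cases}2L-w_1-w_2,&|o|\le1,\\ 4L+w_1-w_2,&o\in\{2,3\},\\ 4L-w_1+w_2,&o\in\{-2,-3\},\\ 6L+w_1+w_2,&|o|\ge4.\end{cases}
$$

The *window* $W(t)$ of a point $t\in\mathcal G$ is the set of grid points within distance one of $t$ in each coordinate. For odd $J$, call $t$ an *exit* if $t_1=L-1$ and $t_2\le L/2$. For even $J$, exchange the two coordinates in this definition.

**Lemma 3.** *If $t\in\mathcal G$ is not an exit, there is $d\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$ such that $t+d\in\mathcal G$, and $h(w+d)\le h(w)-1$ whenever $w,w+d\in W(t)$.*

*Proof.* A step right raises the offset by $0$ or $1$, and a step up lowers it by $0$ or $1$. More generally, a displacement $(a,b)$ changes it by an amount between $a$ and $-b$. Offsets in $W(t)$ therefore differ by at most one from the offset $o$ of $t$.

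If $0\le o\le2$, these offsets lie in $[-1,3]$, and we take $d=\mathbf e_2$. A step within the window either keeps the same formula for $h$, lowering it by one, or passes from the second formula to the first, which is lower. If $o\ge3$, the offsets are at least $2$, and we take $d=-\mathbf e_1$. A step either lowers $h$ by one or passes from the fourth formula to the second, which is lower. In this case $t_1\ge o>0$, so $t+d\in\mathcal G$. Negative $o$ is symmetric.

Thus $t+d\notin\mathcal G$ only if $|o|\le2$ and a coordinate of $t$ equals $L-1$. If $J$ is odd, second coordinates on $\Gamma$ are below $N^{s+1}\le L/4$. Then $t_2\le L/2$ and $t$ is an exit. Even $J$ is symmetric. ∎

### 4.3 Encoding the Staircase in the Columns

**Sharing the table** Let $b\le p$ be a parameter, and assume $N\le p$. For each bit of the table, two players, Alice and Bob, hold strings of $b$ bits whose inner product modulo two is that bit.

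We compute the binary digits of $h(w)$ by a Boolean circuit. It tests the seven points $(w_1-o,w_2+o)$, $|o|\le3$, for membership in $\Gamma$, which takes fourteen evaluations of $F$. Each evaluation uses $2s$ *look-up gates*. Such a gate takes the $\nu$ bits of one address digit and outputs one player's strings for the corresponding entry. Balanced trees with $O(s^2\nu b)$ gates compute the inner products and their sums. The remaining arithmetic takes $O(s\nu)$ gates.

All gates other than look-up gates have at most two inputs. Every directed path has length $O(s\log p)$ and contains at most one look-up gate. Only the truth tables of the look-up gates depend on the players' inputs.

**Folding gates** We also need $w_l$ and $w_l^2$ to be affine functions of the wires, in a way that survives linear relaxation. For this we use the sawtooth construction of Yarotsky (2017) and Beach et al. (2022). Write $L=2^{m+2}$ and $\gamma_i=2^{m-1-i}$. A coordinate with residue $\varrho$ modulo $4$ can be written as

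$$
w_l=2\zeta_0+2(2^m-1)+\varrho,\qquad\zeta_0\text{ odd},\quad|\zeta_0|<2^m .
$$

For $0\le i<m$, put $\sigma_i=\operatorname{sign}\zeta_i$ and $\zeta_{i+1}=|\zeta_i|-\gamma_i$. Then $1\le|\zeta_i|\le2\gamma_i-1$ for $i<m$, $\zeta_m=0$, and

$$
\zeta_i=\sigma_i(\zeta_{i+1}+\gamma_i),\qquad\zeta_0^2=\sum_{i<m}(2\gamma_i\zeta_{i+1}+\gamma_i^2). \tag{4}
$$

So $w_l$ and $w_l^2$ are affine in $\zeta_0,\dots,\zeta_m$, with integer coefficients. Every sign sequence corresponds to exactly one coordinate value with residue $\varrho$, and the binary digits of $\lfloor w_l/4\rfloor$ are $(1+\sigma_0\cdots\sigma_i)/2$.

The *rows* of a Boolean gate are the lines of its truth table, listing inputs and outputs. *Folding gate* $i$ touches a Boolean wire encoding $\sigma_i$ and two integer wires $\zeta_i,\zeta_{i+1}$. Its rows are

$$
(\sigma_i,\zeta_i,\zeta_{i+1})=(\sigma,\ \sigma a,\ a-\gamma_i),\qquad\sigma=\pm1,\quad a\in\{1,2\gamma_i-1\}.
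$$

For each of the sixteen residue classes $\kappa$ of $w$ modulo $4$, we build one *copy* of the circuit. It has a chain of folding gates for each coordinate, converts the signs into binary digits, supplies the two lowest digits as constants, and computes $h$. All copies have the same number $G$ of gates.

**The quadratic program** We introduce one variable $\alpha_j$ for each row of each gate in each copy. For $\alpha\in\Delta$, let $\beta_\kappa$ be the sum of the variables of copy $\kappa$, and give row $j$ the *weight* $G\alpha_j$. The *mass* of a gate is the total weight of its rows. The *value* of a wire at a gate is the weighted sum of its entries in those rows. For each wire, we designate one gate that touches it.

Let the vector $\mathbf M\alpha$ list the following discrepancies:

- the mass of each gate minus the total $\beta_\kappa$ of its copy;
- the value of each wire at each gate touching it, minus its value at the designated gate.

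Each function $f\in\{w_1,w_2,w_1^2,w_2^2,h\}$ is affine in the wires of a copy. Replace the wires by their values at the designated gates, multiply the constant term by $\beta_\kappa$, and sum over copies. This defines a linear function $[f]$ of $\alpha$. Finally, let $\omega_l$ be the sum of $\beta_\kappa$ over the classes with $w_l$ odd. For $K$ a power of four, set

$$
Q(\alpha)=[h]+K\sum_{l=1}^2\Big([w_l^2]-[w_l]^2-\omega_l(1-\omega_l)\Big)+K^8\|\mathbf M\alpha\|^2. \tag{5}
$$

This has the form in Lemma 1, with integer coefficients and

$$
\mathbf A\alpha=\sqrt K\,([w_1],[w_2]),\qquad\mathbf B\alpha=(\sqrt K\omega_1,\ \sqrt K\omega_2,\ K^4\mathbf M\alpha).
$$

The term $[w_l^2]-[w_l]^2$ acts as a variance penalty. On its own, it would create a local minimum at every grid point. The term $-\omega_l(1-\omega_l)$ cancels it exactly on mixtures of two consecutive integers. This correction is convex, so it requires no additional response.

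## 5 Lower Bound Analysis

From here on, $C$ denotes a positive quantity of size $p^{O(s)}$, which may change from line to line. It does not depend on $K$ or on the players' inputs. All coefficients of $\mathbf M$ and of the functions $[f]$ are at most $C$ in absolute value.

We first relate the variables $\alpha$ to distributions on the grid.

**Lemma 4.** *(a) For every random point $Z\in\mathcal G$ there is $\alpha\in\Delta$ with $\mathbf M\alpha=0$, $\omega_l=\mathbb P(Z_l\text{ odd})$, and $[f]=\mathbb Ef(Z)$ for the five functions $f$ above.*

*(b) If $\alpha\in\Delta$ and $\|\mathbf M\alpha\|_\infty\le\xi$, there is a random point $Z\in\mathcal G$ with $\omega_l=\mathbb P(Z_l\text{ odd})$ such that, for $l=1,2$ and all $t\in\mathcal G$,*

$$
\big|[w_l]-\mathbb EZ_l\big|+\big|[w_l^2]-\mathbb EZ_l^2\big|\le C\xi,\qquad\big|[h]-\mathbb Eh(Z)\big|\le C\big(\xi+\mathbb P(Z\notin W(t))\big).
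$$

The proof is in Appendix A.3. The next lemma excludes all stationary points away from the exits, including saddle points.

**Lemma 5.** *There is a choice $K=p^{O(s)}$ for which the following holds. If $\alpha\in\Delta$ satisfies*

$$
Q(\alpha')+\|\mathbf A(\alpha'-\alpha)\|^2\ge Q(\alpha)-K^{-2}\quad\text{for all }\alpha'\in\Delta, \tag{6}
$$

*then $([w_1],[w_2])$ is within distance one of an exit in each coordinate.*

*Proof.* We take $K$ larger than a suitable constant multiple of each quantity $C$ that occurs below.

Comparing $\alpha$ with any $\alpha'$ for which $\mathbf M\alpha'=0$ gives $K^8\|\mathbf M\alpha\|^2\le CK$. Hence Lemma 4(b) applies with $\xi=K^{-3}$. Let $Z$ be the resulting random point, let $z=\mathbb EZ$, and let $t$ be a grid point nearest to $z$. For any random grid point $Z'$, define

$$
\Phi_l(Z')=\mathbb E(Z_l'-z_l)^2-\mathbb P(Z'_l\text{ odd})\,\mathbb P(Z'_l\text{ even}),\qquad\Psi(Z')=\mathbb Eh(Z')+K\sum_l\Phi_l(Z').
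$$

If $\alpha'$ represents $Z'$ as in Lemma 4(a), the left side of (6) is within $CK\xi$ of $\Psi(Z')$. Applying Lemma 4(b) to the right side, we obtain

$$
\Psi(Z')\ge\Psi(Z)-C\,\mathbb P(Z\notin W(t))-CK^{-2}\quad\text{for every }Z'. \tag{7}
$$

*Rounding to the window.* Let $D_l=Z_l-t_l$ and $\mu_l=z_l-t_l\in[-\frac12,\frac12]$. Put

$$
e_l=\mathbb E\big(D_l^2-\mathbf 1\{D_l\text{ odd}\}\big),\qquad e=e_1+e_2 .
$$

The integrand vanishes for $|D_l|\le1$ and is at least $4$ otherwise, so $\mathbb P(Z\notin W(t))\le e$. Expanding the square gives

$$
\Phi_l(Z)=e_l-2\mu_l\mathbb ED_l+\mu_l^2+\mathbb P(D_l\text{ odd})^2. \tag{8}
$$

The same expansion holds for any other random point, with $\mu_l$ held fixed.

Define $Z^\circ=t+D^\circ\in W(t)$ by $D_l^\circ=\operatorname{sign}(D_l)\mathbf 1\{D_l\text{ odd}\}$. This preserves parity and leaves points of $W(t)$ unchanged. For every integer value of $D_l$,

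$$
|D_l-D_l^\circ|\le\tfrac12\big(D_l^2-\mathbf 1\{D_l\text{ odd}\}\big).
$$

Thus $|\mathbb ED_l^\circ-\mu_l|\le e_l/2$, and (8) gives $\Phi_l(Z^\circ)\le\Phi_l(Z)-e_l/2$. Since $|h|\le C$, it follows that $\Psi(Z^\circ)\le\Psi(Z)-Ke/2+Ce$. Together with (7), this yields

$$
\Psi(Z')\ge\Psi(Z^\circ)+Ke/4-CK^{-2}\quad\text{for every }Z'. \tag{9}
$$

Taking $Z'=Z^\circ$ shows that $e\le CK^{-3}$.

*Moving downhill.* Suppose that $t$ is not an exit, and take $d$ from Lemma 3. We treat $d=\mathbf e_l$; the case $d=-\mathbf e_l$ is its mirror image. Let $\rho_-,\rho_0,\rho_+$ be the probabilities that $D_l^\circ=-1,0,1$. By (8),

$$
\Phi_l(Z^\circ)=4\rho_-\rho_++(\rho_+-\rho_--\mu_l)^2,\qquad\text{where }|\rho_+-\rho_--\mu_l|\le e/2 .
$$

In particular, $\rho_+\le(1+\rho_+-\rho_-)/2\le7/8$.

Form $Z'$ from $Z^\circ$ by moving probability $\eta=1/(2K)$ one step in direction $d$. Take this probability from $\{D_l^\circ=-1\}$ first, and from $\{D_l^\circ=0\}$ only after that event is exhausted. Then $\rho_-\rho_+$ does not increase, $\rho_+-\rho_-$ increases by $\eta$, and the other coordinate keeps its distribution. By Lemma 3, the mean of $h$ falls by at least $\eta$. Therefore

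$$
\Psi(Z')-\Psi(Z^\circ)\le-\eta+K(\eta^2+\eta e)=-\frac1{4K}+\frac e2,
$$

which contradicts (9). So $t$ is an exit, and $|[w_l]-t_l|\le\frac12+C\xi\le1$. ∎

To pass from Lemma 2 to a bound on memory, we use the following case of a theorem of Chattopadhyay et al. (2019, Theorem 1.2). It applies because the inner product modulo two on $b$ bits has discrepancy at most $2^{-b/2}$.

**Lifting theorem.** *There is an absolute constant $c$ such that the following holds for every search problem on $n_0$ bits and every $b\ge c\log n_0$. Suppose that each input bit is shared between two players as an inner product of $b$-bit strings. Then any public-coin protocol with error $1/3$ communicates $\Omega((R-O(1))\,b)$ bits, where $R$ is the randomized query complexity of the problem at error $1/3+2^{-b/16}$.*

*Proof of Theorem 1.* For an absolute constant $C_1$, the matrix obtained from (5) through Lemma 1 has at most $C_1s^2\nu b$ rows and $C_1(sN+s^2\nu b)$ columns. Let $N$ be the largest power of two not exceeding $p/(2C_1s)$, and let

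$$
b=\big\lfloor n/(2C_1s^2\nu)\big\rfloor .
$$

We reach exactly $n$ samples and $p$ variables by appending zero rows to $\mathbf B$ and repeating a row of a gate known to both players. For large $C_0$, we have $N\ge8$, the table has at most $p^2$ bits, $b\ge2c\log p$, and $1/3+2^{-b/16}\le2/5$.

Choose $K$ as in Lemma 5. The coefficients of $Q$ then have a common bound $\Lambda=p^{O(s)}$. Choose a power of two $\delta=p^{-O(s)}$ so that Lemma 1 applies and the error in (3) is at most $K^{-2}$. These exponents do not depend on $C_0$. For large $C_0$, the entries of $\mathbf X$ therefore have the stated length, and $\epsilon\le\delta^4$.

The family consists of the matrices obtained from all sharings of all good tables, with the columns of Alice's look-up gates placed first. By Lemmas 1 and 5, in every $\epsilon$-solution $(v_2,v_3)$ is a nonzero multiple of a point within distance one of an exit. Hence $|v_2|>|v_3|$ if and only if $J$ is odd.

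Column $j$ depends only on the wiring and on the gate row that it represents. So Alice can generate the first part of $\mathbf X$, and Bob the rest. They simulate the algorithm by exchanging its memory twice per pass, and learn $J$ with $O(kS)$ bits of communication.

We apply the lifting theorem to the problem of finding $J$, with any answer accepted on tables that are not good. By Lemma 2,

$$
kS=\Omega\big(sN^{1-1/s}\,b\big)=\Omega\Big(p^{1-1/s}\frac{n}{s^2\log p}\Big).\qquad∎
$$

## 6 Related Work

Chen, Huang (2012) proposed alternating minimization for SRRR. Dubois et al. (2019) proved local linear convergence of proximal gradient methods for small $\lambda$, and Qian et al. (2020) carried this over to the alternating scheme. We know of no earlier lower bound on passes for SRRR fixed points.

For convex problems with many constraints, Assadi et al. (2019) give the algorithm used in Section 3. They also prove that planar linear programming with $p$ constraints needs memory $\Omega(p^{1/(2k)})$ in $k$ passes. That bound becomes trivial at logarithmically many passes, whereas Theorem 1 applies up to nearly linearly many.

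Hard planar landscapes built around a hidden path go back to Vavasis (1993). They were developed by Hubáček, Yogev (2020), Fearnley et al. (2022) and Hollender, Zampetakis (2023), and the bands in our function $h$ follow this line of work. Fearnley et al. (2024) showed that finding a KKT point of a quadratic program is complete for the class CLS, using a grid split into classes. A recent preprint (arXiv:2612.28880) adapts their reduction to two negative eigenvalues. These completeness results give conditional evidence about running time, while our bound on passes and memory is unconditional.

The closest work in communication complexity is that of Babichenko, Rubinstein (2020). They embed a lifted path problem in a potential game and obtain a polynomial lower bound, with an unspecified exponent, for mixed equilibria. Lemma 3 uses their idea of a direction that improves throughout a small cube. When each vertex of a path can be recognized from one table entry, sampling vertices and walking from the best one reaches the end in about the square root of the table size (Aldous, 1983). We get past this barrier by applying standard additive secret sharing to the vertices, and by an encoding that needs only a constant number of columns per table entry.

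The folding gates are an integer version of the formulation of Beach et al. (2022), who proved that its relaxation is sharp and related it to the Gray code. Lemma 4(b) is a quantitative version of those properties.

## 7 Summary and Discussion

We have determined, up to logarithmic factors, the worst-case product of passes and memory needed to find a nonzero fixed point of rank-one SRRR with three responses, for $\log^4p\lesssim n\le p$. It is the size of the data. For small $n$, each U-step needs only a few passes, so the cost comes from locating the loading vector. With two responses, bisection removes that cost.

The hard instances have nearly collinear columns in an adversarial order, and they require a small tolerance. They do not conflict with the good performance that Qian et al. (2020) report on genotype data. They show that a guarantee of few passes must restrict the design or its order, or accept a coarser solution.

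Two questions remain open. One is whether a comparable bound holds when small sets of columns are well conditioned. The other is the case $q=r+1\ge3$, which neither Theorem 2 nor Corollary 1 covers.

## References

Aldous D. Minimization algorithms and random walk on the $d$-cube // Annals of Probability. 1983. 11.

Assadi S., Karpov N., Zhang Q. Distributed and streaming linear programming in low dimensions // PODS. 2019. arXiv:1903.05617.

Babichenko Y., Rubinstein A. Communication complexity of Nash equilibrium in potential games // FOCS. 2020. arXiv:2011.06660.

Beach B., Hildebrand R., Huchette J. Compact mixed-integer programming formulations in quadratic optimization // Journal of Global Optimization. 2022. arXiv:2011.08823.

Chattopadhyay A., Filmus Y., Koroth S., Meir O., Pitassi T. Query-to-communication lifting using low-discrepancy gadgets // arXiv:1904.13056. 2019. Journal version: SIAM Journal on Computing, 2021.

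Chen L., Huang J. Z. Sparse reduced-rank regression for simultaneous dimension reduction and variable selection // Journal of the American Statistical Association. 2012. 107.

Chewi S., Bubeck S., Salim A. On the complexity of finding stationary points of smooth functions in one dimension // ALT. 2023.

Clarkson K. L. Las Vegas algorithms for linear and integer programming when the dimension is small // Journal of the ACM. 1995. 42.

The computational landscape of constrained cubic regularization and quadratic programming // arXiv:2612.28880. 2026.

Dubois B., Delmas J.-F., Obozinski G. Fast algorithms for sparse reduced-rank regression // AISTATS. 2019.

Fearnley J., Goldberg P. W., Hollender A., Savani R. The complexity of gradient descent: CLS = PPAD ∩ PLS // Journal of the ACM. 2022. 70.

Fearnley J., Goldberg P. W., Hollender A., Savani R. The complexity of computing KKT solutions of quadratic programs // STOC. 2024. arXiv:2311.13738.

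Hollender A., Zampetakis M. The computational complexity of finding stationary points in non-convex optimization // COLT. 2023. arXiv:2310.09157.

Hubáček P., Yogev E. Hardness of continuous local search: query complexity and cryptographic lower bounds // SIAM Journal on Computing. 2020. 49.

Qian J., Tanigawa Y., Li R., Tibshirani R., Rivas M. A., Hastie T. Large-scale sparse regression for multiple responses with applications to UK Biobank // bioRxiv. 2020.

Vavasis S. A. Black-box complexity of local minimization // SIAM Journal on Optimization. 1993. 3.

Yarotsky D. Error bounds for approximations with deep ReLU networks // Neural Networks. 2017. 94.

## A Additional Proofs

### A.1 Proof of Lemma 1

Every column is within $1/10$ of the first coordinate vector, so $\lambda_{\max}\ge9/10$. Let $(\mathbf u,\mathbf v)$ be an $\epsilon$-solution. By (1), $\theta^\top\mathbf{Xu}\ge0$. Since $\|\theta+\mathbf{Xu}\|=1$, it follows that $\|\theta\|\le1$.

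If two coefficients $u_i,u_j$ had opposite signs, (1) would give $1-2\epsilon\le\|\mathbf x_i-\mathbf x_j\|\le1/5$, which is false. After changing the sign of $(\mathbf u,\mathbf v)$ if necessary, we thus have $\mathbf u=\mu\alpha$ with $\mu>0$ and $\alpha\in\Delta$.

Write $\mathbf X\alpha=(\mathbf a,\delta\mathbf B\alpha)$, where $\mathbf a=(1-\delta^2\mathbf c^\top\alpha/2,\ \delta\mathbf A\alpha)$. Then $\mathbf v=\mathbf a/\|\mathbf a\|$, which proves the claim about $(v_2,v_3)$. Put $\vartheta=\delta^2\Lambda^2$. Both $\|\mathbf a\|$ and $\|\mathbf X\alpha\|$ equal $1+O(\vartheta)$. By (1), the quantity $\theta^\top\mathbf X\alpha=\|\mathbf a\|-\mu\|\mathbf X\alpha\|^2$ is within $\epsilon$ of $1/2$. Hence $\mu=1/2+O(\vartheta)$, and

$$
\theta=\Big(\tfrac12+O(\vartheta),\ \big(\tfrac12+O(\vartheta)\big)\delta\mathbf A\alpha,\ -\big(\tfrac12+O(\vartheta)\big)\delta\mathbf B\alpha\Big).
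$$

For any $\alpha'\in\Delta$, another use of (1) gives

$$
2\epsilon\ge\theta^\top\mathbf X(\alpha'-\alpha)=-\frac{\delta^2}4\nabla Q(\alpha)^\top(\alpha'-\alpha)+O(\vartheta^2).
$$

So $\nabla Q(\alpha)^\top(\alpha'-\alpha)\ge-O(\delta^2\Lambda^4)$. Inequality (3) now follows from

$$
Q(\alpha')+\|\mathbf A(\alpha'-\alpha)\|^2=Q(\alpha)+\nabla Q(\alpha)^\top(\alpha'-\alpha)+\|\mathbf B(\alpha'-\alpha)\|^2.\qquad∎
$$

### A.2 Proof of Lemma 2

We first show that most outcomes are good. Among integers whose address is one of the $a_t$, exactly $\ell_0,\dots,\ell_J$ are valid. Any other address uses only part of each group that it meets, so its value of $F$ is uniform. An integer with such an address is valid with probability at most $N^{-s-2}$. A union bound over $N^{s+1}$ integers shows that the outcome is good with probability at least $1-1/N$.

A tree as in the lemma therefore succeeds on the random table with probability at least $\frac35\cdot\frac78>0.51$. It suffices to show that a deterministic tree reading at most $R=sN^{1-1/s}/20$ distinct entries succeeds with probability at most $0.51$.

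Consider a modified experiment with a counter $f$, initially zero. When a query reads the last unread entry of group $f$, the answer is chosen to make the group sum to $R_f$, and $f$ increases by one. Every other query receives an independent uniform answer. The counter never exceeds $R/s\le N/20$, so the answers are independent of $J$. The tree succeeds in this experiment with probability $1/2$.

In the real table, an entry is uniform given the earlier answers, the permutations and $J$, unless it is the last of its group to be read. The two experiments can therefore be coupled to agree until some group $t$ is read completely while $f<t$. We bound the probability of this event in the modified experiment.

Fix $t\ge1$, and let $t'=\min(t-1,\lfloor N/20\rfloor)$. The queries issued while $f<t$ are determined by the uniform answers and by $a_0,\dots,a_{t'}$. Given these, the $s$ digits of $a_t$ are independent, and each is uniform on $N-1-t'\ge N/2$ values. If $n_i$ of these queries go to $T_i$, they cover group $t$ with probability at most

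$$
\prod_{i=1}^s\frac{2n_i}N\le\Big(\frac{2R}{sN}\Big)^s=\frac{10^{-s}}N .
$$

Summing over $t$, the experiments differ with probability at most $0.01$. ∎

### A.3 Proof of Lemma 4

(a) By linearity, it suffices to treat a fixed point $w$ of the grid. Use only the copy for its residue class. In each Boolean gate, give weight one to the row used in evaluating $h(w)$. In folding gate $i$, divide weight one between the rows with sign $\sigma_i$ so that the average of $a$ is $|\zeta_i|$. The variables sum to one, and all the stated identities hold.

(b) To draw $Z$, first choose class $\kappa$ with probability $\beta_\kappa$. Fix this copy and write $\beta=\beta_\kappa$. For folding gate $i$ in either chain, let $P_i^\pm$ be the weighted sum of $a$ over the rows with sign $\pm$. Choose all signs independently, with

$$
\mathbb P(\sigma_i=\pm1)=\frac{P_i^\pm}{P_i^++P_i^-},
$$

using a fair sign if the denominator is zero. The signs determine random integers $\zeta_i$ through (4), and hence a point $Z$ of class $\kappa$. The identity for $\omega_l$ is immediate. Probabilities and expectations below are conditional on $\kappa$.

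*Moments.* Let $\bar\zeta_i$ be the value of wire $\zeta_i$ at its designated gate. The bound on $\mathbf M\alpha$ gives

$$
|P_i^+-P_i^--\bar\zeta_i|\le\xi,\qquad|P_i^++P_i^--\bar\zeta_{i+1}-\gamma_i\beta|\le(1+\gamma_i)\xi .
$$

By independence, $\mathbb E\zeta_i=\mathbb E\sigma_i\,(\mathbb E\zeta_{i+1}+\gamma_i)$. Also $|\mathbb E\sigma_i|\le1$ and $(P_i^++P_i^-)\,\mathbb E\sigma_i=P_i^+-P_i^-$. Therefore

$$
|\beta\,\mathbb E\zeta_i-\bar\zeta_i|\le|\beta\,\mathbb E\zeta_{i+1}-\bar\zeta_{i+1}|+(2+\gamma_i)\xi .
$$

Since $\zeta_m=\bar\zeta_m=0$, all these differences are at most $C\xi$. The functions $w_l$ and $w_l^2$ are affine in the $\zeta_i$, so summing over copies proves the first estimate.

*The function $h$.* A window contains at most one point of each class. Suppose that $W(t)$ contains a point $w^*$ of class $\kappa$, and put $\varepsilon_\kappa=\beta\,\mathbb P(Z\ne w^*)$. Call a row *wrong* if one of its Boolean entries differs from the corresponding bit in the evaluation at $w^*$.

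Because $a\ge1$, the wrong rows of folding gate $i$ have total weight at most

$$
(P_i^++P_i^-)\,\mathbb P(\sigma_i\text{ is wrong})\le2\gamma_i(\beta+\xi)\,\mathbb P(Z\ne w^*)\le C(\varepsilon_\kappa+\xi).
$$

A wrong row of a Boolean gate has a wrong input. At any gate, the weight on the wrong bit of a wire is either the value of that wire or the mass minus this value. It therefore differs by at most $4\xi$ between gates touching the wire. So the wrong weight of a Boolean gate is at most the sum, over its inputs, of $4\xi$ plus the wrong weight of the gate producing that input.

Unrolling this recursion costs a factor $\nu\,2^{O(s\log p)}\le C$. Hence every output wire has a value within $C(\varepsilon_\kappa+\xi)$ of $\beta$ times its correct bit. The contributions of the copy to $[h]$ and to the mean of $h(Z)$ are thus both within $C(\varepsilon_\kappa+\xi)$ of $\beta h(w^*)$.

If $W(t)$ contains no point of class $\kappa$, put $\varepsilon_\kappa=\beta$. Both contributions are then at most $C(\varepsilon_\kappa+\xi)$ in absolute value. Finally, $\sum_\kappa\varepsilon_\kappa$ is the unconditional probability that $Z\notin W(t)$, which proves the second estimate. ∎

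### A.4 Proof of Corollary 1

Take $(\mathbf X,\mathbf Y)$ from Theorem 1 and append $q-r-2$ zero columns to $\mathbf Y$. Keep $\lambda=1/2$, and set

$$
\tilde{\mathbf X}=\operatorname{diag}(\mathbf X,\mathbf I_{r-1}),\qquad\tilde{\mathbf Y}=\operatorname{diag}(\mathbf Y,3\mathbf I_{r-1}).
$$

Call the decrease in the objective from $\mathbf U=0$ the *gain*. Let $\chi_1,\dots,\chi_{r-1}\le1$ be the norms of the last $r-1$ rows of $\mathbf V$. The U-step separates over the blocks. The first block gains at most $\|\mathbf Y\|_F^2/2=3/2$, and the best gain from added variable $i$ is

$$
\tfrac12\big(3\chi_i-\tfrac12\big)_+^2\le\tfrac{25}8\chi_i^2 .
$$

The best model with fewer than $r$ variables therefore uses the added variables and has gain $25(r-1)/8$. The global minimizer does strictly better, since $\lambda<\lambda_{\max}$ in the first block. This proves existence.

Now let $(\mathbf U,\mathbf V)$ be a fixed point with gain above $25(r-1)/8$. Then $\sum_i\chi_i^2>r-3/2$, so each $\chi_i^2>1/2$. The KKT conditions of the U-step give $\tilde{\mathbf X}\mathbf U=\mathbf H\tilde{\mathbf Y}\mathbf V$, where $\mathbf H=\operatorname{diag}(\mathbf H_0,\eta_1,\dots,\eta_{r-1})$ and

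$$
\mathbf H_0=\mathbf X_{\mathcal A}\big(\mathbf X_{\mathcal A}^\top\mathbf X_{\mathcal A}+\lambda\operatorname{diag}(\|\mathbf U_{j\cdot}\|^{-1})_{j\in\mathcal A}\big)^{-1}\mathbf X_{\mathcal A}^\top,\qquad\eta_i=1-\frac1{6\chi_i}>\frac34 .
$$

Here $\mathcal A$ is the active set of the first block, and $0\preceq\mathbf H_0\preceq\mathbf I$.

Optimality in the V-step puts the columns of $\tilde{\mathbf Y}^\top\tilde{\mathbf X}\mathbf U$ in the span of $\mathbf V$. This span is therefore invariant under

$$
\tilde{\mathbf Y}^\top\mathbf H\tilde{\mathbf Y}=\operatorname{diag}(\mathbf Y^\top\mathbf H_0\mathbf Y,\ 9\eta_1,\dots,9\eta_{r-1}).
$$

The first block has eigenvalues at most one and the remaining eigenvalues exceed one, so the span splits over the two blocks. Its part in the added coordinates has dimension $\sum_i\chi_i^2$, which must then be $r-1$.

After a common rotation of $\mathbf U$ and $\mathbf V$, we have $\mathbf V=\operatorname{diag}(\mathbf v,\mathbf I_{r-1})$. The first block of $\mathbf U$ is then $(\mathbf u,0,\dots,0)$, where $\mathbf u$ solves the lasso with response $\mathbf{Yv}$. Its gain is positive, so $\mathbf v^\top\mathbf Y^\top\mathbf{Xu}>0$. Also $\mathbf Y^\top\mathbf{Xu}$ is parallel to $\mathbf v$. Thus $(\mathbf u,\mathbf v)$, without the appended zero coordinates, is a $0$-solution of the original instance.

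The numbers $|v_2|$ and $|v_3|$ are the norms of the second and third rows of $\mathbf V$, which the rotation does not change. They can be read from the output, and Theorem 1 applies. ∎
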